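# Predictive and Kolmogorov Complexity along a Single Infinite Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vyugin and V'yugin showed that the Kolmogorov complexity of a string of length $n$ can exceed its square-loss predictive complexity by a factor of $\log n$. We determine how far their upper estimate can be improved on the prefixes of one non-computable binary sequence. With Kolmogorov complexity measured in nats, the ratio is infinitely often below $\ln n-(1-o(1))\sqrt{8\ln n}$. We construct a sequence on which it stays above $\ln n-\sqrt{8\ln n}$ for all large $n$.

We also find all limit distributions, under logarithmic averaging, of the shortfall from $\ln n$ divided by $\sqrt{8\ln n}$. A compactly supported distribution occurs if and only if its free convolution with the semicircle law on $[-1,1]$ is supported on $[0,\infty)$. After normalization, the results hold for a class of bounded mixable loss functions satisfying a Hölder condition.

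## 1 Introduction

In on-line prediction, binary outcomes are revealed one at a time. Before each outcome $\sigma$ a predictor announces a number $p\in[0,1]$, and it then pays a loss $\lambda(\sigma,p)$. The predictive complexity $KG(x)$, introduced in [9], is a lower bound, up to an additive constant, on the total loss of every computable predictor on the string $x$. For the logarithmic loss it is close to the Kolmogorov complexity $K(x)$. For bounded losses, such as the square loss $(\sigma-p)^2$, the two quantities can be far apart.

Kalnishkan [4] described the linear inequalities between predictive complexities. Vyugin and V'yugin [10] found non-linear ones, with the conclusion that the worst-case ratio $K(x)/KG(x)$ at length $n$ grows as $\frac1a\log n$. Here $a$ is the loss of a categorical wrong prediction. Later work estimated the number of strings whose complexity is below the minimax loss [5], and described the possible pairs of asymptotic losses per symbol in two games [6]. On the sequences constructed below, both complexities per symbol tend to zero.

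The examples in [10] are chosen separately for each length, whereas a predictor observes a single growing sequence. We ask whether one sequence can be extremal at every length. It cannot, and the upper estimate then improves infinitely often by a term of order $\sqrt{\log n}$. To our knowledge this question has not been studied before.

The reason can be seen on a random sequence with about $e^{g(u)}$ ones among its first $n=e^u$ bits. Each one costs $a$ units of loss, and for the largest ratio it should carry $u$ nats of information. It loses $g(u)$ nats because the ones are numerous. It loses about $1/g'(u)$ more because a typical one appeared earlier, when fewer positions were available. The sum $g+1/g'$ equals $\sqrt{8u}$ for $g=\sqrt{2u}$. We prove that no non-computable sequence, of this or any other form, achieves a smaller constant at all large lengths.

The proof uses an inequality involving the predictive complexities of all prefixes of a string (Proposition 3) and a matching construction (Proposition 4). Theorems 1 and 2 state the main conclusions. Sharper and more general statements are in Theorems 3–6.

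## 2 Predictive complexity

We write $l(x)$ for the length of a binary string $x$, and $x^n$ for the prefix of length $n$ of a finite or infinite sequence. $K$ is prefix complexity and $\log$ is the binary logarithm. The letter $c$ denotes positive constants, which may differ between formulas.

Except in Proposition 5, $\lambda:\{0,1\}\times[0,1]\to[0,\infty)$ is a computable loss function with the following properties.

- 1) It is *mixable*: for some $\eta>0$, the set of points of $[0,1]^2$ lying coordinatewise below some point $(e^{-\eta\lambda(0,p)},e^{-\eta\lambda(1,p)})$ is convex.
- 2) $\lambda(0,0)=\lambda(1,1)=0$ and $\lambda(0,1)=\lambda(1,0)=a>0$.
- 3) There are $C,\alpha>0$ such that $\lambda(1-\sigma,p)\ge a-C\lambda(\sigma,p)^\alpha$ for all $\sigma$ and $p$.

Property 3) is a Hölder form of restriction 5) of [10]. It implies that $\max_\sigma\lambda(\sigma,p)\ge b$ for some $b>0$ and all $p$. The square loss has these properties with $a=1$, $C=2$, $\alpha=\frac12$.

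A *measure of predictive complexity* is an upper semicomputable function $KG$ which vanishes on the empty string and has, for each $x$, a prediction $p$ with
$$KG(x\sigma)\ge KG(x)+\lambda(\sigma,p),\qquad\sigma=0,1.\tag{1}$$

**Proposition 1** [9]. *For a computable mixable loss function, some measure of predictive complexity is minimal up to an additive constant. It exceeds the total loss of any computable strategy by at most a constant depending on the strategy.*

We fix such a measure $KG$. By (1), it does not decrease when a string is extended. The strategy that always predicts $0$ gives
$$KG(x)\le a\cdot(\text{number of ones in }x)+c.\tag{2}$$

On a computable sequence $\omega$ the values $KG(\omega^n)$ are bounded, so the ratio $K/KG$ depends on the choice of $KG$. We exclude these sequences.

On all other sequences, $KG(\omega^n)\to\infty$. Indeed, for an integer $m$ the tree $\{x:KG(x)<m\}$ is recursively enumerable. At each branching, one direction raises $KG$ by at least $b$, so no complete binary tree of depth greater than $m/b$ embeds in it. By a lemma of Kummer [8], all infinite branches of a recursively enumerable tree with such a bound are computable.

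## 3 Summary of results

For a non-computable $\omega$ and large $n$, define the *deficit* and the *normalized deficit* by
$$\Delta_\omega(n)=\ln n-a\ln2\,\frac{K(\omega^n)}{KG(\omega^n)},\qquad D_\omega(n)=\frac{\Delta_\omega(n)}{\sqrt{8\ln n}}.$$
Deficit zero corresponds to the ratio $\frac1a\log n$. Individual strings come very close to this ratio. By (2), an incompressible string of length $n$ with $\lceil\ln n\rceil$ ones has deficit at most $\ln\ln n+O(1)$.

The first theorem is a consequence of Theorem 3 below.

**Theorem 1.** *Let the loss function satisfy 1)–3). Every non-computable sequence $\omega$ satisfies*
$$\limsup_{n\to\infty}D_\omega(n)\ge1.$$
*There is a non-computable $\omega$ with $D_\omega(n)<1$ for all sufficiently large $n$.*

We call a probability distribution $\mu$ on $[-\infty,\infty]$ the *limit law* of $\omega$ if
$$\frac1{\ln N}\sum_{n\le N}\frac{F(D_\omega(n))}{n}\to\int F\,d\mu$$
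for every continuous real function $F$ on $[-\infty,\infty]$. The finitely many undefined terms are omitted.

Let $\mu_{sc}$ be the semicircle law, with density $\frac2\pi\sqrt{1-z^2}$ on $[-1,1]$, and let $\boxplus$ denote free additive convolution. The second theorem is deduced from Theorem 4, which gives an elementary criterion and needs no compactness.

**Theorem 2.** *Let the loss function satisfy 1)–3). A compactly supported distribution $\mu$ on $\mathbb R$ is the limit law of a non-computable sequence if and only if $\mu\boxplus\mu_{sc}$ is supported on $[0,\infty)$.*

Theorem 5 gives the sharp densities of the lengths at which $D_\omega(n)\le t$, for $0<t<1$. Theorem 6 shows that if $KG(\omega^n)=O(\log^\beta n)$, then infinitely often even the leading coefficient $\frac1a$ improves, to $\frac1a\cdot\frac\beta{\beta+1}+o(1)$.

## 4 Non-linear inequalities along a sequence

We begin by counting the cheap continuations of a string. This is a conditional version of the upper estimate in Proposition 2 of [10]. Property 3) lets us remove the parameter $\epsilon$ that appears there. The proof uses exponential weights, a standard device in this setting (compare [5]).

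**Proposition 2.** *There is a constant $c$ such that for every string $x$, integer $m\ge0$ and real $\kappa>0$,*
$$\ln\#\{x':l(x')=m,\ KG(xx')\le KG(x)+a\kappa\}\le\kappa\ln(1+m/\kappa)+c\kappa.$$

*Proof.* We first show that for all $p$ and all $\theta\ge0$,
$$e^{-\theta\lambda(0,p)/a}+e^{-\theta\lambda(1,p)/a}\le1+ce^{-\theta}.\tag{3}$$
Let $s\le t$ be the two numbers $\lambda(\sigma,p)/a$. Then $t\ge b/a$ and $t\ge1-Ca^{\alpha-1}s^\alpha$.

For bounded $\theta$, inequality (3) holds with a large $c$. So assume that $\theta\ge1$, that $e^{-\theta b/a}\le\frac12$, and that the left side of (3) exceeds $1$. Then $1-e^{-\theta s}<e^{-\theta b/a}$, which gives $s\le\theta s\le2e^{-\theta b/a}$. Hence $\theta s^\alpha$ is bounded and $\theta t\ge\theta-O(1)$. This proves (3).

By (1), (3) and induction on $m$,
$$\sum_{l(x')=m}e^{-\theta(KG(xx')-KG(x))/a}\le(1+ce^{-\theta})^m.$$
The set in question therefore has at most $\exp(\theta\kappa+cme^{-\theta})$ elements. Take $\theta=\ln(1+m/\kappa)$. □

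In the next inequality, the first term corresponds to the estimate of [10]. The integral is the improvement: loss suffered early in a string accounts for less information than loss suffered late.

**Proposition 3.** *There is a constant $c_0$ with the following property. Let $l(x)=n\ge16$, put $u=\ln n$ and $k(v)=KG(x^{\lfloor e^v\rfloor})/a$, and suppose that $k=k(u)\ge1$. Then*
$$(\ln2)K(x)\le k(u-\ln k)-\int_0^uk(v)\,dv+c_0(k\ln u+u).\tag{4}$$

The proof cuts $x$ into blocks and applies Proposition 2 to each. It is given in Section 5.1.

**Corollary 1.** *Let $\omega$ be non-computable and put $z(u)=D_\omega(\lfloor e^u\rfloor)$. There is a positive measurable function $r$ on some interval $[u_0,\infty)$, with $1/r$ locally bounded, such that*
$$r(u)+G(u)\le z(u)\sqrt{8u}+O(\ln u),\qquad\text{where }G(u)=\int_{u_0}^u\frac{dv}{r(v)}.\tag{5}$$

*Proof.* Put
$$k(u)=KG(\omega^{\lfloor e^u\rfloor})/a,\qquad L(u)=\int_0^uk(v)\,dv-c_0u,\qquad r=L/k.$$
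Since $k(u)\to\infty$, there is $u_0\ge3$ such that $k(u)\ge1$ and $L(u)\ge\max(1,c_0u)$ for $u\ge u_0$. Divide (4) by $k$. Replacing $\ln\lfloor e^u\rfloor$ by $u$ costs $O(1)$, so
$$\Delta_\omega(\lfloor e^u\rfloor)\ge\ln k(u)+r(u)-O(\ln u).\tag{6}$$
In particular $|\Delta_\omega(\lfloor e^u\rfloor)|=O(u)$, so the left side of (6) equals $z(u)\sqrt{8u}+O(1)$.

Almost everywhere, $1/r=(L'+c_0)/L\le L'/L+1/u$. Since $L(u)\le uk(u)$, we get $G(u)\le\ln k(u)+2\ln u$. Together with (6), this gives (5). □

For the converse direction, call $g:[0,\infty)\to\mathbb R$ *admissible* if it is non-decreasing, $1$-Lipschitz and unbounded, and $g(u)=o(u)$. It need not be computable. Put
$$r_g(u)=\int_0^ue^{g(v)-g(u)}\,dv.$$

**Proposition 4.** *For every admissible $g$ there is a non-computable $\omega$ such that, with $u=\ln n$, we have $KG(\omega^n)\sim ae^{g(u)}$ and*
$$\Delta_\omega(n)=g(u)+r_g(u)+O\big(\ln u+ue^{-g(u)/3}\big).\tag{7}$$

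The sequence is drawn at random with independent bits. The proof is in Section 5.2.

In the remaining proofs, $z$, $r$ and $G$ are the functions of Corollary 1, and $y(u)=G(u)/\sqrt{8u}$. Differential inequalities concern locally Lipschitz functions and hold almost everywhere.

**Theorem 3.** *Let $\gamma$ be real. A non-computable $\omega$ satisfying*
$$D_\omega(n)\le1-\frac{\gamma}{(\ln\ln n)^2}\quad\text{for all sufficiently large }n$$
*exists if and only if $\gamma\le\frac12$.*

*Proof.* Write $s=\ln u$. For the example, take $g(u)=\sqrt{2u}\,(1-1/s)$ for large $u$, and extend it to the left by a tangent line. For large $u$,
$$g'(u)=\frac{1-s^{-1}+2s^{-2}}{\sqrt{2u}}.$$
Thus $g$ is admissible and concave. Concavity gives $r_g\le1/g'$, and so
$$g+r_g\le g+\frac1{g'}=\sqrt{8u}\left(1-\frac1{2s^2}-\frac3{2s^3}+O(s^{-4})\right).$$
The error in (7) is $O(\ln u)=o(\sqrt u/s^3)$. This settles all $\gamma\le\frac12$.

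The converse is a Riccati argument of the kind used to prove Kneser's oscillation criterion [7]. Suppose that $\omega$ exists for some $\gamma>\frac12$. Decrease $\gamma$ slightly, keeping $\gamma>\frac12$, to absorb the error in (5). Then for large $u$,
$$y+\frac r{\sqrt{8u}}\le\zeta,\qquad\text{where }\zeta=1-\frac\gamma{s^2}.$$
Put $w=1-2y$. We have $0\le y<\zeta$ and
$$\frac{dy}{ds}=\frac{u}{r\sqrt{8u}}-\frac y2\ge\frac1{8(\zeta-y)}-\frac y2=\frac{w^2+4\gamma y/s^2}{8(\zeta-y)}.$$
So $y$ is bounded and strictly increasing. As $dy/ds\ge w^2/8$, its limit is $\frac12$. Hence $w>0$ and $8(\zeta-y)\to4$.

Choose $0<\theta<\frac12$ with $8\gamma\theta^2>1$. For large $s$ we have $dw/ds\le-\theta(w^2+2\gamma/s^2)$. The positive function $W=sw$ therefore satisfies
$$s\frac{dW}{ds}\le W-\theta W^2-2\gamma\theta\le\frac1{4\theta}-2\gamma\theta<0.$$
This forces $W\to-\infty$, a contradiction. □

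The cases $\gamma=1$ and $\gamma=\frac12$ give the two assertions of Theorem 1.

We turn to averages. The interval $\{u:\lfloor e^u\rfloor=n\}$ has length $1/n+O(1/n^2)$. Logarithmic averages in $n$ are therefore asymptotically the same as ordinary averages in $u$.

**Theorem 4.** *A distribution $\mu$ on $[-\infty,\infty]$ is the limit law of a non-computable sequence if and only if there is a real $Y\ge0$ such that*
$$\mu([Y,\infty])=1\qquad\text{and}\qquad\int\frac{d\mu(z)}{z-Y}\le4Y.\tag{8}$$
*Here $1/0=\infty$ and $1/\infty=0$.*

*Proof. Necessity.* Put $Y=\liminf y(u)$. By (5), $\liminf z(u)\ge Y$. If $Y=\infty$, then $\mu$ is the point mass $\delta_\infty$, which satisfies (8) with any parameter.

Otherwise $\mu([Y,\infty])=1$. For $\epsilon>0$ define the continuous function
$$F_\epsilon(z)=\frac1{\max(z-Y,0)+\epsilon}.$$
By (5), $1/r(u)\ge F_\epsilon(z(u))/\sqrt{8u}$ for large $u$. Put $\Phi(U)=\int_{u_0}^UF_\epsilon(z(u))\,du$. If $\Phi(U)\ge AU$ for all large $U$, then integration by parts gives
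$$G(U)\ge\frac{\Phi(U)}{\sqrt{8U}}+\int_{u_0}^U\frac{\Phi(u)\,du}{2u\sqrt{8u}}-O(1)\ge\frac A4\sqrt{8U}-O(1).$$
Hence $A\le4Y$. Thus, whether or not a limit law exists,
$$\liminf_{U\to\infty}\frac1U\int_{u_0}^UF_\epsilon(z(u))\,du\le4Y.\tag{9}$$
For the limit law this says that $\int F_\epsilon\,d\mu\le4Y$. Monotone convergence as $\epsilon\to0$ gives (8).

*Sufficiency.* For $\mu=\delta_\infty$, apply Proposition 4 to $g(u)=(1+u)^{2/3}$.

Otherwise, let the parameter in (8) decrease from its given value to $0$. The integral varies continuously, by dominated convergence, and it is positive at $0$. We may therefore assume that $Y>0$ and that the integral equals $4Y$.

Let $\xi_3,\xi_4,\dots$ be independent copies of $1/(Z-Y)$, where $Z$ has law $\mu$. Let $h_j$ be the point of $[1/\ln j,\ln j]$ nearest to $\xi_j$. For each fixed $B$ and large $j$,
$$\min(\xi_j,B)\le h_j\le\xi_j+1/\ln j.$$
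By the strong law of large numbers, the averages of the $h_j$ almost surely tend to $4Y$. Also $F(h_j)-F(\xi_j)\to0$ for every continuous $F$ on $[0,\infty]$. So the empirical distributions of $Y+1/h_j$ almost surely tend to $\mu$. Fix a realization with both properties.

Let $g$ be continuous, zero on $[0,3^4]$, and linear on each interval $[j^4,(j+1)^4]$, $j\ge3$, with slope $\theta_j=h_j/(\sqrt8\,j^2)$. Its increment on this interval is $(\sqrt2+o(1))jh_j$. Summation by parts gives $g(j^4)\sim Y\sqrt8\,j^2$. Hence $g(u)\sim Y\sqrt{8u}$, and $g$ is admissible.

On the $j$th interval,
$$r_g(u)=\frac1{\theta_j}+e^{-\theta_j(u-j^4)}\Big(r_g(j^4)-\frac1{\theta_j}\Big).$$
For $u\ge j^4+j^{5/2}$ the last term is $o(1)$, because $r_g(j^4)\le j^4$ and $\theta_jj^{5/2}\ge\sqrt j/(\sqrt8\ln j)$. For such $u=\ln n$, the sequence from Proposition 4 satisfies
$$D_\omega(n)=Y+\frac{j^2}{h_j\sqrt u}+o(1)=Y+\frac1{h_j}+o(1).$$
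The omitted part of the interval has relative length $O(j^{-1/2})$. By summation by parts, weighting the $j$th term by $(j+1)^4-j^4$ does not change the limit of the empirical distributions. So $\omega$ has limit law $\mu$. □

*Proof of Theorem 2.* Outside the support of $\mu$, define
$$H(Y)=Y-\frac14\int\frac{d\mu(z)}{z-Y}.$$
We use the following description, due to Biane [2], in the form given in [3, Proposition 2.2 and Remark 2.1]. The function $H$ is strictly increasing on the open set $\{Y\notin\operatorname{supp}\mu:H'(Y)>0\}$, and it maps this set onto the complement of $\operatorname{supp}(\mu\boxplus\mu_{sc})$.

Let $m=\min\operatorname{supp}\mu$. On $(-\infty,m)$ the function $H$ is concave, and $H(Y)-Y\to0$ as $Y\to-\infty$. It follows that
$$\min\operatorname{supp}(\mu\boxplus\mu_{sc})=\sup_{Y<m}H(Y).$$
Define $H(m)\in[-\infty,\infty)$ by the same integral. By monotone convergence, the supremum is attained on $(-\infty,m]$. It is therefore non-negative exactly when $H(Y)\ge0$ for some $Y\le m$. Such a $Y$ is necessarily positive, so this is condition (8). □

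The *lower* and *upper logarithmic densities* of a set $E$ of positive integers are the lower and upper limits of $\frac1{\ln N}\sum_{n\in E,\,n\le N}\frac1n$.

**Theorem 5.** *Let $0<\varphi<\pi/2$ and $E_\omega=\{n:D_\omega(n)\le\sin\varphi\}$. As $\omega$ ranges over the non-computable sequences,*

- *(i) the supremum of the lower logarithmic density of $E_\omega$ is $\sin^2\varphi$;*
- *(ii) the supremum of the upper logarithmic density of $E_\omega$ is $1-e^{-4\varphi\tan\varphi}$.*

*Proof.* Put $t=\sin\varphi$.

(i) Suppose that the lower density is $\rho>0$. Then $Y=\liminf y(u)\le t$, and (9) gives $\rho/(t-Y+\epsilon)\le4Y$ for all $\epsilon>0$. Hence $\rho\le4Y(t-Y)\le t^2$.

Conversely, for $0<\tau<t$ the law $\tau^2\delta_\tau+(1-\tau^2)\delta_\infty$ satisfies (8) with $Y=\tau/2$. For a sequence with this limit law, $E_\omega$ has density $\tau^2$.

(ii) For $\tau=\sin\psi$, where $0<\psi<\pi/2$, define
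$$\Psi(w)=\int_0^{\min(w,\tau)}\frac{8(\tau-\xi)\,d\xi}{1-4\xi(\tau-\xi)},\qquad w\ge0.$$
This function is non-decreasing and continuously differentiable. Averaging the integrand with its reflection under $\xi\mapsto\tau-\xi$ gives
$$\Psi(\tau)=\int_0^\tau\frac{4\tau\,d\xi}{\cos^2\psi+(2\xi-\tau)^2}=4\psi\tan\psi.$$

*Upper estimate.* Take $\tau>t$. For a large $u_1$, inequality (5) gives $r+G\le\tau\sqrt{8u}$ on the set $E=\{u\ge u_1:z(u)\le t\}$. Fix $U>u_1$, and on $[u_1,U]$ put
$$v(u)=U-|E\cap[u,U]|,\qquad w(u)=G(u)/\sqrt{8v(u)},$$
where $|\cdot|$ is Lebesgue measure. Then $v(u)\ge u$.

Outside $E$ we have $v'=0$ and $w'\ge0$. On $E$ we have $v'=1$ and $0<r\le\sqrt{8v}\,(\tau-w)$, so
$$vw'\ge\frac1{8(\tau-w)}-\frac w2=\frac1{\Psi'(w)}.$$
In both cases $(\Psi(w))'\ge v'/v$. Integration gives $\ln(U/v(u_1))\le\Psi(\tau)$, that is,
$$|E\cap[u_1,U]|\le(1-e^{-4\psi\tan\psi})\,U.$$
Let $U\to\infty$ and then $\tau\downarrow t$.

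*Example.* Take $\tau<t$ and $1<R<e^{\Psi(\tau)}$. On $[1,R]$ define $f(\xi)=\sqrt{8\xi}\,\Psi^{-1}(\ln\xi)$. Then $f(1)=0$. Differentiation shows that $f'$ is continuous and positive, and that
$$f(\xi)+1/f'(\xi)=\tau\sqrt{8\xi}.$$
Choose numbers $U_i$ with $U_1$ large, $U_{i+1}>RU_i$ and $U_{i+1}/U_i\to\infty$. Let $g(0)=0$. Put $g'(u)=f'(u/U_i)/\sqrt{U_i}$ on $[U_i,RU_i]$, and $g'(u)=\min(1,3/u)$ elsewhere. Then $g$ is admissible, $g(u)\ge3\ln u-O(1)$, and $g(U_i)=o(\sqrt{U_i})$.

Let $U=U_i$ and $U+U^{2/3}\le u\le RU$. On $[u-U^{2/3},u]$ the derivative of $g$ is uniformly $(1+o(1))g'(u)$, which has order $U^{-1/2}$. The points to the left of this window contribute at most $ue^{-cU^{1/6}}$ to $r_g(u)$. Hence $r_g(u)\le(1+o(1))/g'(u)$, and
$$g(u)+r_g(u)\le(\tau+o(1))\sqrt{8u}.$$
For the sequence from Proposition 4 and large $i$, all $n$ with $\ln n$ in this range belong to $E_\omega$. The upper density is thus at least $1-1/R$. Let $R\uparrow e^{\Psi(\tau)}$ and $\tau\uparrow t$. □

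When predictive complexity grows slowly, the improvement reaches the leading term.

**Theorem 6.** *Let $\beta>0$. If $\omega$ is non-computable and $KG(\omega^n)=O(\log^\beta n)$, then*
$$\liminf_{n\to\infty}\frac{K(\omega^n)}{KG(\omega^n)\log n}\le\frac1a\cdot\frac\beta{\beta+1}.$$
*For some such $\omega$, the limit exists and equals the right side.*

*Proof.* The ratio equals $\frac1a(1-\Delta_\omega(n)/\ln n)$. Let $L$ be as in the proof of Corollary 1. Then $L(u)=O(u^{\beta+1})$ and $L'/L=(1-o(1))/r$.

If $\limsup r(u)/u<1/(\beta+1)$, then eventually $L'/L\ge\beta'/u$ for some $\beta'>\beta+1$. This contradicts the bound on $L$. By (6), therefore, $\limsup\Delta_\omega(n)/\ln n\ge1/(\beta+1)$.

For the example take $g(u)=\beta\ln(u+\beta)$. Then $r_g(u)\sim u/(\beta+1)$, and the other terms in (7) are $o(u)$. □

Finally, some regularity beyond that assumed in [10] is needed for Theorem 1.

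**Proposition 5.** *There is a computable loss function which satisfies 1) and 2), is strictly monotone in $p$, has $\lambda(0,p)=\lambda(1,1-p)$, and admits a non-computable $\omega$ with $D_\omega(n)\to-\infty$.*

The example is given in Section 5.3.

## 5 Appendix

### 5.1 Proof of Proposition 3

Put $J=\lceil u\rceil$, and extend $k(v)$ by the value $k$ for $v\ge u$. Among the integers $0,\dots,J$, mark $J$. For each integer $i$ with $1\le i\le k$, mark also the least $j$ with $k(j)\ge i$. Let $j_1<\dots<j_T=J$ be the marked numbers. Then $T\le\min(k+1,J+1)$.

Let $X_0$ be the empty string, and let $X_t$ be the prefix of $x$ of length $\min(n,\lfloor e^{j_t}\rfloor)$. Define
$$d_t=\frac{KG(X_t)-KG(X_{t-1})}a,\qquad\nu_t=\Big\lfloor\frac{J\cdot KG(X_t)}a\Big\rfloor+1,\qquad\kappa_t=\frac{\nu_t-\nu_{t-1}+1}J.$$
Then $\kappa_t\ge1/J$ and $d_t<\kappa_t<d_t+2/J$. Since $\sum d_t=k$, the sum $S=\sum\kappa_t$ lies in $[k,k+4]$.

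The block that extends $X_{t-1}$ to $X_t$ belongs to the set
$$B_t=\{x':l(X_{t-1}x')=l(X_t),\ KG(X_{t-1}x')<a\nu_t/J\}.$$
This set can be enumerated given $n$, $j_t$, $\nu_t$ and $X_{t-1}$. As $KG(X_{t-1})\ge a(\nu_{t-1}-1)/J$, each of its members raises $KG$ by less than $a\kappa_t$. This lower bound on $KG(X_{t-1})$ serves only to estimate the size of $B_t$, so the decoder does not have to verify it.

The block has length at most $e^{j_t}$, and $\kappa_t=O(e^{j_t})$ by (2). Proposition 2 therefore gives
$$\ln\#B_t\le\kappa_t(j_t-\ln\kappa_t)+O(\kappa_t).$$
In particular, $\ln\#B_t=O(\kappa_tu)$.

Describe $x$ by $n$, $T$ and, for each $t$, three numbers: $j_t$, the difference $\nu_t-\nu_{t-1}$, and the position of the block in the enumeration of $B_t$. Since $\nu_0=1$, these data determine $X_1,\dots,X_T=x$ in turn. Use a self-delimiting code of length $\log N+O(\log(2+\log N))$ for positive integers $N$. Then $n$ and $T$ take $O(u)$ bits, and the $t$th triple takes at most $\log\#B_t+O(\ln u+\kappa_t)$ bits. Thus
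$$(\ln2)K(x)\le\sum_t\kappa_tj_t-\sum_t\kappa_t\ln\kappa_t+O(k\ln u+u).\tag{10}$$

By Jensen's inequality and $S\ge k\ge1$,
$$-\sum_t\kappa_t\ln\kappa_t\le S\ln T-S\ln S\le-k\ln k+O(k\ln u).$$

The choice of marked numbers ensures that $\sum_{t:j_t\le j}d_t\ge\lfloor k(j)\rfloor$ for every $j$. Hence
$$\sum_t\kappa_tj_t\le2T+\sum_{j=0}^{J-1}\ \sum_{t:j_t>j}d_t\le2T+\sum_{j=0}^{J-1}\big(k-k(j)+1\big).$$
Since $k(v)$ is non-decreasing, $\sum_{j<J}k(j)\ge\int_0^uk(v)\,dv-k$. Therefore
$$\sum_t\kappa_tj_t\le ku-\int_0^uk(v)\,dv+O(k+u).$$
Substituting the two estimates in (10) proves (4). □

### 5.2 Proof of Proposition 4

Put $M(v)=e^{g(v)}$. Let $q_i=M(\ln i)-M(\ln(i-1))$ for $i\ge i_0$, and $q_i=0$ for $i<i_0$. Admissibility gives
$$0\le q_i\le\frac{2M(\ln i)}i=i^{-1+o(1)}.\tag{11}$$
Choose $i_0\ge2$ so large that all $q_i\le e^{-a}/2$.

Let $P$ be the measure under which the bits $\omega_i$ are independent and $P(\omega_i=1)=q_i$. Let $N(v)$ be the number of ones among the first $\lfloor e^v\rfloor$ bits, and put $I(u)=\int_0^uN(v)\,dv$. We prove three estimates, each of which holds almost surely. Constants may depend on $\omega$, and $u=\ln n$ throughout.

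*The number of ones.* The expectation of $N(v)$ is $M(v)+O(1)$. The series $\sum q_iM(\ln i)^{-4/3}$ converges, by comparison with $\int M^{-4/3}dM$. Kolmogorov's strong law of large numbers gives $N(v)=M(v)+O(M(v)^{2/3})$. Since $r_g(u)\le u$, it follows that
$$\ln N(u)=g(u)+o(1),\qquad\frac{I(u)}{N(u)}=r_g(u)+O(ue^{-g(u)/3}).\tag{12}$$

*Kolmogorov complexity.* By Kraft's inequality, the strings $x$ of length $n$ with $P(x)\le n^{-2}2^{-K(x)}$ have total probability at most $n^{-2}$. By the Borel–Cantelli lemma, $K(\omega^n)\ge-\log P(\omega^n)-2\log n$ for all large $n$. This is Barron's argument [1], and it does not require $P$ to be computable.

By (11),
$$-\ln P(\omega^n)\ge\sum_{i\le n,\ \omega_i=1}\big(\ln i-g(u)-\ln2\big).$$
The sum of $u-\ln i$ over the same indices is $I(u)$. Hence
$$(\ln2)K(\omega^n)\ge N(u)(u-g(u))-I(u)-O(N(u)+u).\tag{13}$$

*Predictive complexity.* We claim that
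$$KG(\omega^n)=aN(u)+O(1).\tag{14}$$
The upper estimate is (2). For the lower one, put $V_n=\exp(aN(\ln n)-KG(\omega^n))$. Let $p$ be the prediction given by (1) at $\omega^{n-1}$, and write $q=q_n$. Then
$$\mathbb E(V_n\mid\omega^{n-1})\le V_{n-1}Q,\qquad\text{where }Q=(1-q)e^{-\lambda(0,p)}+qe^{a-\lambda(1,p)}.$$
If $Q>1$, then $e^{-\lambda(0,p)}>1-qe^a$, so $\lambda(0,p)\le2qe^a$. Property 3) then gives $a-\lambda(1,p)\le C(2qe^a)^\alpha$. In all cases, therefore, $Q\le1+cq^{1+\alpha}$, with $c$ depending only on $\lambda$.

Thus $V_n/\prod_{i\le n}(1+cq_i^{1+\alpha})$ is a non-negative supermartingale, and it is almost surely bounded. The product converges by (11). So $V_n$ is almost surely bounded, which proves (14).

*Conclusion.* Fix $\omega$ satisfying (12)–(14). Then $KG(\omega^n)\sim ae^{g(u)}\to\infty$, so $\omega$ is not computable. Proposition 3, together with (12) and (14), gives
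$$(\ln2)K(\omega^n)\le N(u)(u-g(u))-I(u)+O(N(u)\ln u+u).$$
Combining this with (13) and (12), we obtain
$$\frac{(\ln2)K(\omega^n)}{N(u)}=u-g(u)-r_g(u)+O(\ln u+ue^{-g(u)/3}).$$
The right side is $O(u)$. By (14), replacing the denominator with $KG(\omega^n)/a$ changes the ratio by $O(ue^{-g(u)})$. This proves (7). □

### 5.3 Proof of Proposition 5

For $0<q<1$ put $\chi(q)=\big(\ln\frac1{q(1-q)}\big)^{-5/4}$, so that $0<\chi<1$. Define
$$\lambda(0,p)=\int_0^p\frac{\chi(q)}{1-q}\,dq,\qquad\lambda(1,p)=\int_p^1\frac{\chi(q)}q\,dq.$$
The integrals converge, with explicit tail bounds. So $\lambda$ is computable, symmetric and strictly monotone, and it satisfies 2).

The curve $(e^{-\lambda(0,p)},e^{-\lambda(1,p)})$ has slope $-\frac{1-p}pe^{\lambda(0,p)-\lambda(1,p)}$. The logarithm of the absolute value of this slope has derivative $(\chi(p)-1)/(p(1-p))<0$ in $p$. The first coordinate also decreases in $p$. Hence the curve is concave, and 1) holds with $\eta=1$.

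For $0<p\le\frac14$ we have $\lambda(0,p)\le2p$ and $\lambda(1,p)\le a-c(\ln\frac1p)^{-1/4}$. In the notation of Section 5.2, the strategy that predicts $(i+1)^{-2}$ at step $i$ therefore gives
$$KG(\omega^n)\le N(u)\big(a-cu^{-1/4}\big)+O(1).$$

Draw $\omega$ as in that section, with $g(u)=\sqrt{1+u}$. Estimates (12) and (13) do not use property 3). They give $(\ln2)K(\omega^n)\ge N(u)(u-O(\sqrt u))$, with $N(u)\sim e^{g(u)}$. So $\omega$ is not computable, and $\Delta_\omega(n)\le-cu^{3/4}$ for all large $n$. □

## References

[1] Barron, A.R. (1985) *Logically Smooth Density Estimation.* PhD thesis, Stanford University.

[2] Biane, P. (1997) On the free convolution with a semi-circular distribution. *Indiana University Mathematics Journal*, 46, 705–718.

[3] Capitaine, M., Donati-Martin, C., Féral, D., Février, M. (2011) Free convolution with a semicircular distribution and eigenvalues of spiked deformations of Wigner matrices. *Electronic Journal of Probability*, 16. arXiv:1006.3684.

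[4] Kalnishkan, Y. (1999) General linear relations among different types of predictive complexity. In *Algorithmic Learning Theory, ALT '99*, Lecture Notes in Artificial Intelligence 1720, 323–334.

[5] Kalnishkan, Y., Vovk, V., Vyugin, M.V. (2005) How many strings are easy to predict? *Information and Computation*, 201, 55–71.

[6] Kalnishkan, Y., Vyugin, M.V., Vovk, V. (2014) Generalised entropies and asymptotic complexities of languages. *Information and Computation*, 237, 101–141.

[7] Kneser, A. (1893) Untersuchungen über die reellen Nullstellen der Integrale linearer Differentialgleichungen. *Mathematische Annalen*, 42, 409–435.

[8] Kummer, M. (1992) A proof of Beigel's cardinality conjecture. *Journal of Symbolic Logic*, 57, 677–681.

[9] Vovk, V., Watkins, C.J.H.C. (1998) Universal portfolio selection. In *Proceedings of the 11th Annual Conference on Computational Learning Theory*, 12–23.

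[10] Vyugin, M.V., V'yugin, V.V. (2001) Non-linear inequalities between predictive and Kolmogorov complexity. *Electronic Colloquium on Computational Complexity*, Report TR01-052.
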